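\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Efficient Knight--Walras Equilibria\\ under Volatility Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Volatility uncertainty is held to break the equivalence between Arrow--Debreu equilibria and equilibria with sublinear prices or continuous trading. We show that the price level can restore it. Suppose that an Arrow--Debreu equilibrium is priced under an extreme prior, such as one with constant volatility, and that its net trades are continuous functions of the terminal value of a nondegenerate state process. Then its allocation belongs to a market--clearing Knight--Walras equilibrium. It is implemented exactly, under all priors, by the nominal assets that suffice under risk. The number of agents, their ex ante preferences, and the amount of uncertainty are arbitrary.

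Efficiency has a cost. If net trades are smooth functions of the Brownian state and satisfy a rank condition, every implementing price level has infinite entropy. For smooth state prices under a constant volatility, the least possible growth of the entropy truncated at $x$ is of order $\log\log x$. With consumption over an infinite horizon, smooth periodic data and little uncertainty, the price level can instead be kept uniformly close to the Arrow--Debreu state price.
\end{abstract}

\medskip
{\footnotesize{\it Key words and phrases:} Knightian Uncertainty, Volatility, General Equilibrium, Dynamic Spanning, Nominal Assets\\
{\it \hspace*{0.6cm} JEL subject classification: D52, D53, D81, G12}}

\newpage

\section{Introduction}

Under risk, a few securities can do the work of a complete set of forward markets. When information comes from $d$ Brownian motions, continuous trading in $d+1$ nominal assets implements the Arrow--Debreu equilibria (Duffie and Huang (1985)). We ask whether this remains true when volatility is subject to Knightian uncertainty.

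The accepted answer is negative. Beissner and Riedel (2016, 2019) introduce \emph{Knight--Walras equilibria}, in which a net trade costs its largest expected value over a set of priors. On a finite state space, they find that an Arrow--Debreu equilibrium is a Knight--Walras equilibrium exactly when the values of all net trades have the same mean under every prior. They conclude that Knightian prices generically cause inefficiency and that Arrow--Debreu equilibria are fragile, and they leave continuous time open. Under volatility uncertainty, Beissner and Riedel (2018) obtain the same condition for implementation by continuous trading. They conclude that Arrow--Debreu allocations are generically unattainable.

These conclusions take the state price as given. Under volatility uncertainty, however, priors can be mutually singular. An Arrow--Debreu price is a density $\pi$ with respect to one prior $P_0$, and it leaves the price of the good undetermined on $P_0$--null events. The Knight--Walras and Radner budget sets do depend on the price in these events. We call an extension of $\pi$ to all scenarios a \emph{price level}, and we ask whether some price level works. This is a demanding requirement, because one positive random variable has to remove the ambiguity from the net trades of all agents under all priors.

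Our main result is that such a price level exists whenever $P_0$ is an extreme prior and net trades are continuous functions of the terminal value of a nondegenerate state process. The first condition is the dynamic completeness that is needed under risk as well. The second describes the usual Markovian economy, and we prove the result under a weaker condition that allows for path dependence. There is no genericity assumption. Markets clear exactly, no asset is added, and gains from trade are true martingales under every prior.

It follows that Markovian economies of multiple prior agents have Pareto efficient Knight--Walras equilibria if there is no aggregate uncertainty, or if agents share a constant relative risk aversion. Without aggregate uncertainty, full insurance is implementable on a nonempty open set of endowments, so its failure is not generic.

We then determine what is left of the impossibility. Our construction settles hedging errors through very high prices in very unlikely events, and we show that this cannot be avoided. For smooth net trades that satisfy a rank condition, every implementing price level $\psi$ has $\EE[\psi\log^+\psi]=\infty$. In smooth economies with at least $d+3$ multiple prior agents and no aggregate uncertainty, this case is generic. The threshold is sharp: with smooth data and pricing under a constant volatility, one can achieve $\EE[\psi(\log^+\psi)^\gamma]<\infty$ for all $\gamma<1$, and we find the exact rate at which the entropy diverges.

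Finally, we remove the last date, by which all errors must be settled. In an infinite horizon economy with smooth periodic data and little uncertainty, an explicit feedback rule implements the Arrow--Debreu allocation with a uniformly small change in prices.

Optimality is ex ante throughout, as in the papers just cited. Our results do not concern finite state spaces or real assets.

That price levels alter the real span of nominal assets is known from finite economies; see Balasko and Cass (1989), Geanakoplos and Mas-Colell (1989), and Magill and Quinzii (1992). For a given price level, Soner, Touzi, and Zhang (2011) describe the claims that can be hedged under volatility uncertainty, and Beissner (2013) and Epstein and Ji (2013) study equilibria. Putting weight on unlikely paths to obtain a martingale property is an idea used by Guasoni, R\'asonyi, and Schachermayer (2008) for a single prior. We also use the formula for the hedging error in El Karoui, Jeanblanc-Picqu\'e, and Shreve (1998), and the successive approximation from the proof of the open mapping theorem.

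Section 2 sets up the model. Section 3 contains the implementation theorem, and Section 4 its consequences for efficiency and robustness. Section 5 studies the tails of equilibrium prices, Section 6 treats consumption over time, and Section 7 concludes. The longer proofs are in the Appendix.

\section{Knight--Walras Equilibrium in Continuous Time}

\subsection{Expectations and Gains from Trade}

Let $\Omega$ be the space of continuous paths $[0,T]\to\RR^d$ that start at zero, $B$ the canonical process, and $(\cF_t)$ its natural filtration. Fix a nonempty, compact and convex set $\Gamma$ of symmetric positive definite matrices. The set of priors $\PP$ consists of all laws under which $B$ is a martingale with $d\langle B\rangle_t=a_t\,dt$ and $a_t\in\Gamma$. Quadratic variation can be computed path by path, so $a$ does not depend on the prior. A property holds \emph{quasi surely} (q.s.) if it holds almost surely under every prior. We write
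$$\EE X=\sup_{P\in\PP}E^PX,\qquad \|X\|=\EE|X|\,.$$
Let $L^1_G(\cF_t)$ be the closure under $\|\cdot\|$ of the bounded continuous $\cF_t$--measurable functions, and $L^1_G=L^1_G(\cF_T)$. The commodity space $\XX$ consists of the bounded elements of $L^1_G$, that is, of the bounded quasi--continuous functions.

We call a prior \emph{pure} if it is an extreme point of $\PP$. By L\'evy's theorem, every prior with constant volatility is pure. Under a pure prior, all martingales are stochastic integrals of $B$ (see Appendix A).

The nominal assets are a bond with price $1$ and $d$ assets with price $B$. A \emph{strategy} is a predictable process $\theta$ whose gain process $\int\theta\,dB$ is defined and is a supermartingale under every prior. It is \emph{simple} if it is a step process on a deterministic grid whose value on each interval $(s,t]$ is bounded, continuous in $\omega$ and $\cF_s$--measurable. Let $\GG$ be the closure in $L^1_G$ of the terminal gains of simple strategies. Every element of $\GG$ has mean zero under all priors. It is also the terminal gain of a strategy whose gain process is a martingale under all priors (Lemma \ref{lem:gains}).

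The \emph{state process} is an $\RR^\ell$--valued It\^o process
$$Y_t=y_0+\int_0^tb_s\,ds+\sum_{j,k}\int_0^th^{jk}_s\,d\langle B^j,B^k\rangle_s+\int_0^t\sigma_s\,dB_s\,.$$
Its coefficients are bounded and belong to the space $M^2_G$ recalled in Appendix A, and $\sigma\sigma^\top$ is uniformly positive definite. Examples are $B$ itself, the logarithm of a geometric Brownian motion, and uniformly elliptic diffusions with bounded Lipschitz coefficients.

\subsection{The Economy and Its Equilibria}

Agents $i=1,\dots,I$ consume at time $T$. They have endowments $e^i\in\XX_+$ and utility functions $U^i:\XX_+\to[-\infty,\infty)$. An allocation $c\in\XX_+^I$ has net trades $z^i=c^i-e^i$. It is \emph{feasible} if $\sum_iz^i\le0$ q.s., and it \emph{clears markets} if $\sum_iz^i=0$ q.s. A \emph{price level} is an element $\psi\in L^1_G$ with $\psi>0$ q.s.

\begin{defi}
Let $\pi$ and $\psi$ be price levels and $P_0\in\PP$.
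\begin{enumerate}
\item $(\pi,P_0,c)$ is an \emph{Arrow--Debreu equilibrium} if $c$ clears markets and each $c^i$ maximizes $U^i$ on $\{x\in\XX_+:E^{P_0}[\pi(x-e^i)]\le0\}$.
\item $(\psi,c)$ is a \emph{Knight--Walras equilibrium} if $c$ is feasible and each $c^i$ maximizes $U^i$ on $\{x\in\XX_+:\EE[\psi(x-e^i)]\le0\}$.
\item $(\psi,c,\theta)$ is a \emph{Radner equilibrium} if the strategies $\theta^i$ satisfy $\sum_i\theta^i=0$ and $\psi z^i=\int_0^T\theta^i\,dB$ q.s., and each $c^i$ maximizes $U^i$ among the $x\in\XX_+$ with $\psi(x-e^i)\le\int_0^T\eta\,dB$ q.s. for some strategy $\eta$.
\end{enumerate}
\end{defi}

\begin{ex}\label{ex:maxmin}
\emph{Multiple prior agents} have $U^i(x)=\inf_{P\in\PP}E^Pu^i(x)$, where $u^i$ is strictly increasing, strictly concave and differentiable on $(0,\infty)$. We take their endowments to be bounded away from zero and write $\bar e=\sum_ie^i$. In two standard cases there is an Arrow--Debreu equilibrium with a pure prior.
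\begin{enumerate}
\item If $\bar e$ is constant, take any pure $P_0$, $\pi=1$ and $c^i=E^{P_0}e^i$.
\item Let $\bar e$ be arbitrary and let all $u^i=u$ have the same constant relative risk aversion. The continuous affine map $P\mapsto E^Pu(\bar e)$ attains its minimum at an extreme point $P_0$ of $\PP$. Take $\pi=u'(\bar e)$ and $c^i=\bar e\,E^{P_0}[\pi e^i]/E^{P_0}[\pi\bar e]$.
\end{enumerate}
In both cases $U^i(c^i)=E^{P_0}u^i(c^i)$ and $(u^i)'(c^i)=\mu_i\pi$ with a constant $\mu_i>0$. Hence
\begin{equation}\label{eq:support}
U^i(x)\le E^{P_0}u^i(x)\le U^i(c^i)+\mu_iE^{P_0}[\pi(x-c^i)]
\end{equation}
for every bounded measurable $x\ge0$. This shows that $(\pi,P_0,c)$ is an Arrow--Debreu equilibrium and that $c$ is Pareto efficient.
\end{ex}

\section{Equivalence to Arrow--Debreu Equilibrium}

We need each nontrivial combination of net trades to have a definite sign in some region of terminal states, and the opposite sign in another.

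\begin{defi}
A vector $z\in\XX^I$ is \emph{two--sided} if for every $\lambda\in\RR^I$ either $\lambda\cdot z=0$ q.s., or there are $\epsilon>0$ and a nonempty open set $O\subset\RR^\ell$ with $\lambda\cdot z\ge\epsilon$ q.s. on $\{Y_T\in O\}$.
\end{defi}

Markovian net trades have this property automatically.

\begin{lem}\label{lem:markov}
Let $z=g(Y_T)$ with $g$ bounded and continuous. If $E^{P_0}[\pi z]=0$ for some price level $\pi$ and some $P_0\in\PP$, then $z$ is two--sided.
\end{lem}

\begin{proof}
By Lemma \ref{lem:steer} in the Appendix, $Y_T$ has full support under $P_0$. If $\lambda\cdot g\le0$ everywhere, then $E^{P_0}[\pi\,\lambda\cdot g(Y_T)]=0$ forces $\lambda\cdot g\equiv0$. Otherwise $\lambda\cdot g$ exceeds a positive constant on an open set.
\end{proof}

\begin{thm}\label{thm:main}
Let $(\pi,P_0,c)$ be an Arrow--Debreu equilibrium with a pure prior $P_0$. Suppose that its net trades are two--sided, as is the case if they are continuous functions of $Y_T$. Then there are a price level $\psi\ge\pi$ with $\psi=\pi$ $P_0$--a.s. and strategies $\theta^i$ such that
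\begin{enumerate}
\item $(\psi,c)$ is a Knight--Walras equilibrium;
\item $(\psi,c,\theta)$ is a Radner equilibrium whose gain processes are martingales under every prior.
\end{enumerate}
\end{thm}

The pairs $(\psi,P_0)$ and $(\pi,P_0)$ define the same linear functional on $\XX$. The theorem thus preserves both the allocation and the Arrow--Debreu price. It rests on the following spanning result, in which preferences play no role.

\begin{thm}\label{thm:span}
Let $P_0$ be pure, $\pi$ a price level, and $z\in\XX^I$ two--sided with $E^{P_0}[\pi z]=0$. Then there is a price level $\psi\ge\pi$ with $\psi=\pi$ $P_0$--a.s. and $\psi z^i\in\GG$ for all $i$.
\end{thm}

The proof is in Appendix A. Its idea is as follows. The agents first hedge $\pi z$ as if $P_0$ were true. Under other priors this leaves a vector of cash balances. As $z$ is two--sided, there is a region of terminal states where, on balance, the debtors sell the good and the creditors buy it. A higher price in that region reduces the balances. The state need not end there, but a self--financing bet can move the balances into the event that it does, and one bet serves for all priors. A fraction of the error remains. It is treated in the same way closer to the final date, and so on, and the corrections form a geometric series.

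\begin{proof}[Proof of Theorem \ref{thm:main}]
The numbers $E^{P_0}[\pi z^i]$ are nonpositive and sum to zero, so they vanish. Lemma \ref{lem:markov} therefore covers the Markovian case. Take $\psi$ from Theorem \ref{thm:span}. Then $\EE[\psi z^i]=0$. By Lemma \ref{lem:gains}, $\psi z^i=\int_0^T\theta^i\,dB$ for $i<I$, with martingale gain processes. By market clearing, $\theta^I=-\sum_{i<I}\theta^i$ finances $\psi z^I$. Hence $c^i$ lies in the Knight--Walras and in the Radner budget set. Any $x$ in either set satisfies
$$E^{P_0}[\pi(x-e^i)]=E^{P_0}[\psi(x-e^i)]\le0\,,$$
so $U^i(x)\le U^i(c^i)$.
\end{proof}

The strategies are not doubling schemes. Under each prior, wealth at time $t$ equals $E^P[\psi z^i|\cF_t]$, so debt never exceeds the value of the endowment. We do not claim that a plan remains optimal conditionally on a $P_0$--null history. Arrow--Debreu equilibrium, which gives such histories the price zero, does not require this either.

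Some assumption on net trades is indispensable.

\begin{ex}
Let $d=1$, let $\Gamma$ be a nondegenerate interval, and let $e^1$ be a strictly increasing function of $\langle B\rangle_T$. For any constant $c^1$, the net trade $c^1-e^1$ is a nonzero constant under some prior with constant volatility. No price level gives it mean zero under that prior. A pure bet on realized variance thus cannot be fully insured by trading in $B$.
\end{ex}

\section{Efficiency and Robustness}

Example \ref{ex:maxmin} and Theorem \ref{thm:main} yield the existence of efficient equilibria.

\begin{cor}\label{cor:eff}
Consider multiple prior agents whose endowments are continuous functions of $Y_T$. Suppose that aggregate endowment is constant, or that all agents have the same constant relative risk aversion. Then there is a market--clearing Knight--Walras equilibrium with a Pareto efficient allocation, and it is implemented by a Radner equilibrium.
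\end{cor}

For the rest of this section, we consider multiple prior agents without aggregate uncertainty. Let $\mathcal K$ be the set of endowments $e\in\XX^I_+$ that are bounded away from zero and sum to one. They may depend on the whole path. Fix a pure prior $P_0$. We call $e$ \emph{insurable} if the conclusion of Theorem \ref{thm:main} holds for the full insurance equilibrium $(1,P_0,E^{P_0}e)$.

\begin{cor}\label{cor:open}
The insurable endowments contain a subset of $\mathcal K$ that is open for the supremum norm and dense for $\|\cdot\|$.
\end{cor}

\begin{proof}
Let $\RR^I_0$ be the space of vectors whose entries sum to zero. Let $\mathcal K^*$ be the set of $e$ for which $z=E^{P_0}e-e$ is two--sided and lies in no proper subspace of $\RR^I_0$. By compactness, one $\epsilon$ then serves for all unit vectors $\lambda\in\RR^I_0$. A uniform perturbation of $e$ by less than $\epsilon/4$ changes $z$ by less than $\epsilon/2$. So $\mathcal K^*$ is open.

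Now let $e\in\mathcal K$, with $e^i\ge2\delta>0$ for all $i$. Let $v_1,\dots,v_I$ be the vertices of the simplex $\{x:\sum_ix_i=1,\ x_i\ge\delta\}$. Choose continuous functions $0\le\chi_j\le1$ with disjoint supports in $\{|y|>R\}$, each equal to one on some ball. Put $\tilde e=e+\sum_j\chi_j(Y_T)(v_j-e)$. Then $E^{P_0}\tilde e$ lies in the relative interior of the simplex. Every nonzero $\lambda\in\RR^I_0$ therefore has $\lambda\cdot(E^{P_0}\tilde e-v_j)>0$ for some $j$, and $\tilde e\in\mathcal K^*$. Finally, $\|\tilde e-e\|\to0$ as $R\to\infty$.
\end{proof}

Beissner and Riedel (2018) show that implementation with a constant price level fails on a prevalent set of endowments. Prevalent sets are dense (Anderson and Zame (2001)). By Corollary \ref{cor:open}, the statement does not extend to general price levels.

Full insurance also passes continuously to the limit of pure risk.

\begin{cor}
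Let $P_0$ have constant volatility $a_0$, and let $e$ be insurable with price level $\psi$. Let compact convex sets $\Gamma_n\subset\Gamma$ decrease to $\{a_0\}$, with expectations $\EE^n$. Then $(\psi,E^{P_0}e)$ is a Knight--Walras equilibrium of the economy defined by $\Gamma_n$ for every $n$, and $\EE^n|\psi-1|\to0$.
\end{cor}

\begin{proof}
The values $\psi z^i$ have mean zero under every prior for $\Gamma_n$, and optimality follows from \eqref{eq:support}. If $P_n$ is a prior for $\Gamma_n$, every weak limit point of $(P_n)$ has volatility $a_0$ and thus equals $P_0$. Since $\psi\in L^1_G$, we get $E^{P_n}|\psi-1|\to E^{P_0}|\psi-1|=0$.
\end{proof}

\section{The Tails of Equilibrium Prices}

The price level in Theorem \ref{thm:main} is uniformly integrable over all priors. We now ask how much more integrability is possible. In this section $Y=B$, and $C^2_b$ denotes the functions that are bounded and continuous together with their first two derivatives.

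\begin{defi}
A map $g\in C^2_b(\RR^d;\RR^I)$ is \emph{curved} if there are $a_+,a_-\in\Gamma$ such that the $d+2$ vectors
$$g,\quad\partial_1g,\ \dots,\ \partial_dg,\quad\cD g,\qquad\text{where }\cD=\tr\big((a_+-a_-)D^2\big),$$
are linearly independent at some point.
\end{defi}

The last vector is the effect of volatility on expected net trades. Curvature says that this effect can be offset neither by rescaling the price level nor by a small shift of the state.

We measure tails by the truncated entropy
$$H(\psi,x)=\EE\big[\psi\log^+(\psi\wedge x)\big]\,.$$

\begin{thm}\label{thm:tails}
Let $c$ clear markets, with net trades $z=g(B_T)$ and $g\in C^2_b$.
\begin{enumerate}
\item If $g$ is curved, the price level of every Knight--Walras or Radner equilibrium with allocation $c$ satisfies
$$\liminf_{x\to\infty}\frac{H(\psi,x)}{\log\log x}>0\,.$$
In particular, $\EE[\psi\log^+\psi]=\infty$.
\item Let $(p(B_T),P_0,c)$ be an Arrow--Debreu equilibrium, where $p\in C^2_b$ and $P_0$ has constant volatility. Then the price level in Theorem \ref{thm:main} can be chosen such that
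$$\limsup_{x\to\infty}\frac{H(\psi,x)}{\log\log x}<\infty\,.$$
In particular, $\EE[\psi(\log^+\psi)^\gamma]<\infty$ for all $0<\gamma<1$.
\end{enumerate}
\end{thm}

The proof is in Appendix B. For the first part, nature tosses a coin between $a_+$ and $a_-$ whenever the remaining time has halved. The price level has to undo the effect of each toss, and each time this costs a fixed amount of entropy. The $k$th toss can be undone with prices of order $\exp(2^k)$, which accounts for the iterated logarithm.

In smooth economies, generic inefficiency thus holds for price levels of finite entropy, and it fails just outside this class.

\begin{cor}\label{cor:generic}
Let $\Gamma$ have more than one element, and let there be $I\ge d+3$ multiple prior agents. Consider endowments $e=f(B_T)\in\mathcal K$ with $f\in C^2_b$.
\begin{enumerate}
\item For every $f$, there is an efficient Knight--Walras equilibrium with $\EE[\psi(\log^+\psi)^\gamma]<\infty$ for all $0<\gamma<1$.
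\item For a set of $f$ that is open and dense in the $C^2_b$ norm, every Knight--Walras equilibrium with $\EE[\psi\log^+\psi]<\infty$ is inefficient.
\end{enumerate}
\end{cor}

\begin{proof}
The first claim follows from Example \ref{ex:maxmin} and Theorem \ref{thm:tails}.

For the second, let $c$ be efficient and $P\in\PP$. The constants $E^Pc^i$ are feasible, and $u^i(E^Pc^i)\ge E^Pu^i(c^i)\ge U^i(c^i)$. Efficiency forces equality, so $u^i(c^i)=U^i(c^i)$ $P$--a.s. As $P$ is arbitrary, $c$ is a constant vector, and its entries sum to one. By Theorem \ref{thm:tails}, it suffices to show that for generic $f$ the map $c-f$ is curved for every such $c$.

Fix $a_+\ne a_-$ in $\Gamma$ and distinct points $x_1,\dots,x_I$. For each $j$, fix a list $w_j$ of $I-d-3$ vectors in $\RR^I_0$. With the determinant of $\RR^I_0$, put
$$\Delta_j(c)=\det\big(c-f(x_j),\partial_1f(x_j),\dots,\partial_df(x_j),\cD f(x_j),w_j\big)\,.$$
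These are $I$ affine functions on the $(I-1)$--dimensional space $\{\sum_ic^i=1\}$. If they are linearly independent, they have no common zero, and $c-f$ is curved for all $c$. Independence means that a polynomial in the vectors $f(x_j),\partial_lf(x_j),\cD f(x_j)$ does not vanish. For suitable $w_j$ this polynomial is not identically zero, since the data can be chosen so that the hyperplanes $\{\Delta_j=0\}$ bound a simplex. The vectors depend continuously on $f$ and can be perturbed freely. The claim follows.
\end{proof}

\section{Consumption over Time}

The lower bound in Theorem \ref{thm:tails} comes from the last instants before $T$. We now let the horizon be infinite. Endowments and consumption plans are bounded nonnegative progressive processes, and a price level is a positive progressive process with $\EE\int_0^\infty\psi_t\,dt<\infty$. The three equilibrium concepts carry over, with $\int_0^\infty\psi_t(x_t-e^i_t)\,dt$ in place of $\psi(x-e^i)$. Gain processes have to be supermartingales on $[0,\infty]$.

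\begin{thm}\label{thm:flow}
Consider an Arrow--Debreu equilibrium whose prior $P_0$ has constant volatility $a_0$, with
$$\pi_t=e^{-\rho t}p(B_t),\qquad z_t=g(B_t),$$
where $\rho>0$, and $p>0$ and $g$ are twice continuously differentiable and $\mathbb Z^d$--periodic. There are $\epsilon_0,C>0$, depending only on $(a_0,\rho,p,g)$, with the following property. If $|a-a_0|\le\epsilon\le\epsilon_0$ for all $a\in\Gamma$, then the allocation belongs to a Knight--Walras and to a Radner equilibrium with continuous price paths and
$$|\psi_t/\pi_t-1|\le C\epsilon,\qquad|\theta^i_t|\le Ce^{-\rho t}\qquad\text{for all }t\ge0,\text{ q.s.}$$
\end{thm}

The hypotheses hold with $p=1$ for multiple prior agents with a common discount rate, smooth periodic endowments and no aggregate uncertainty.

\begin{proof}
Let $V$ be the span of the values of $g$, and $\mathcal A=\frac12\tr(a_0D^2)$. Define
\begin{align*}
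v(x)&=E^{P_0}\int_0^\infty e^{-\rho t}(pg)(x+B_t)\,dt,\\
S(x)&=E^{P_0}\int_0^\infty e^{-(\rho+1)t}(pgg^\top)(x+B_t)\,dt\,.
\end{align*}
Both are periodic and of class $C^2$, with
$$(\mathcal A-\rho)v=-pg,\qquad(\mathcal A-\rho)S=S-pgg^\top.$$
The Arrow--Debreu budgets give $v(0)=0$. As an operator on $V$, $S(x)$ is positive definite, and uniformly so by periodicity. Put $\cD_t=\frac12\tr((a_t-a_0)D^2)$, and let the $V$--valued process $m$ solve the linear equation
$$\dot m_t=-m_t-S^{-1}\big(\cD_tv+(\cD_tS)m_t\big),\qquad m_0=0,$$
where all functions are evaluated at $B_t$. Then $\frac d{dt}|m|\le-|m|+C_0\epsilon(1+|m|)$ for a constant $C_0$. Hence $|m|\le2C_0\epsilon$ if $C_0\epsilon\le\frac12$. Set
$$\psi_t=\pi_t\big(1+g(B_t)\cdot m_t\big),\qquad X_t=e^{-\rho t}\big(v(B_t)+S(B_t)m_t\big)\,.$$
For small $\epsilon$, $\psi$ is positive and obeys the stated bound. By It\^o's formula, the drift of $X$ is
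$$e^{-\rho t}\big(-pg+(S-pgg^\top)m_t+\cD_tv+(\cD_tS)m_t+S\dot m_t\big)=-\psi_tz_t\,.$$
Thus $dX=\theta\,dB-\psi z\,dt$, where $\theta_t=e^{-\rho t}(Dv+(DS)m_t)$. Since $X_0=0$ and $X_t\to0$, we obtain $\int_0^\infty\psi z\,dt=\int_0^\infty\theta\,dB$. The entries of any vector in $V$ sum to zero, so $\sum_i\theta^i=0$. Under $P_0$ we have $m=0$ and $\psi=\pi$. Optimality follows as in the proof of Theorem \ref{thm:main}.
\end{proof}

The vector $m$ keeps account of past hedging errors. The rule raises the price when those who have gained from these errors are buying.

In one dimension, the variance clock used for option hedging by Bick (1995) gives a simpler rule.

\begin{ex}
In the setting of Theorem \ref{thm:flow}, let $d=1$ and let $\Gamma$ be arbitrary. Put $\tau_t=\langle B\rangle_t/a_0$ and $\psi_t=\dot\tau_te^{-\rho\tau_t}p(B_t)$. Then $X_t=e^{-\rho\tau_t}v(B_t)$ satisfies $dX_t=e^{-\rho\tau_t}v'(B_t)\,dB_t-\psi_tz_t\,dt$, and $\psi=\pi$ under $P_0$. The allocation is again implemented. This price level need not have continuous paths, but it is the same for all $g$.
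\end{ex}

\section{Conclusion}

Volatility uncertainty makes markets incomplete at a given price level. It need not prevent efficient risk sharing, because the price level is itself an equilibrium object. For Arrow--Debreu equilibria with a pure prior and continuous Markovian net trades, the theorem of Duffie and Huang survives with the same assets as under risk. With a final date and curved net trades, this requires prices of infinite entropy. In the stationary economies of Section 6, a small response of prices to realized volatility is enough when uncertainty is small.

We have not characterized all implementable path--dependent net trades. It also remains open when efficient allocations can be implemented by plans that stay optimal after every history.

\appendix

\section{Spanning}

We use the following standard facts. For the first three, see Denis, Hu, and Peng (2011), Dolinsky, Nutz, and Soner (2012), and Peng (2019).

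\begin{enumerate}
\item[(F1)] $\PP$ is convex and weakly compact, and $\EE$ is the $G$--expectation on $L^1_G$. This space consists of the quasi--continuous $X$ with $\EE[|X|1_{\{|X|>n\}}]\to0$. Bounded Lipschitz functions of finitely many $B_t$ are dense in it. For $X\in L^1_G$, the map $P\mapsto E^PX$ is continuous on $\PP$.
\item[(F2)] The conditional $G$--expectation $\EE_s:L^1_G\to L^1_G(\cF_s)$ is monotone and $1$--Lipschitz, fixes $L^1_G(\cF_s)$, and satisfies $\EE_sX\ge E^P[X|\cF_s]$ $P$--a.s. for all $P\in\PP$.
\item[(F3)] Let $M^q_G$ be the closure of the simple processes under $(\EE\int_0^T|\theta|^qdt)^{1/q}$. It is stable under Lipschitz maps and under multiplication by bounded elements of $M^1_G$. It contains the bounded continuous functions of $(t,B_t)$, and It\^o processes with coefficients in $M^2_G$ belong to $M^2_G$. If $\beta\in M^2_G$, then $\int_0^T\beta\,dB\in\GG$, and the logarithm of the stochastic exponential $\mathcal E(\int\beta\,dB)$ belongs to $M^1_G$. If $\beta$ is also bounded, then $\mathcal E(\int\beta\,dB)_T\in1+\GG$.
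\item[(F4)] If $P_0$ is extreme among all laws that make $B$ a local martingale, every $P_0$--martingale is a constant plus a stochastic integral of $B$. This is the theorem of Jacod and Yor; see Revuz and Yor (1999, Section V.4). It applies to pure priors, because a local martingale law that is absolutely continuous with respect to a prior is itself a prior.
\end{enumerate}

The letter $C$ denotes constants that may change from line to line. They never depend on the prior.

\begin{lem}\label{lem:gains}
Every $G\in\GG$ is the terminal gain of a strategy whose gain process is a martingale under all priors.
\end{lem}

\begin{proof}
Take simple $\theta^k$ with $\|G-\int_0^T\theta^kdB\|\le4^{-k}$. Let $\theta=\lim\theta^k$ where the limit exists, and $\theta=0$ elsewhere. Fix $P\in\PP$. A continuous martingale $M$ with $M_0=0$ satisfies $P(\langle M\rangle_T>r^2)\le2E^P|M_T|/r$, as one sees by stopping when $|M|$ reaches $r$. With $r=2^{-k}$, the Borel--Cantelli lemma shows that $\sum_k\|\theta^{k+1}-\theta^k\|_{L^2(dt)}<\infty$ $P$--a.s. Hence $\int_0^t\theta^kdB\to\int_0^t\theta\,dB$ in probability for each $t$. These sequences are also Cauchy in $L^1(P)$. So the limit is a martingale with terminal value $G$.
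\end{proof}

The next lemma provides the hedge under the pricing prior.

\begin{lem}\label{lem:pure}
Let $P_0$ be pure and let $\zeta\in L^1(P_0)$ have mean zero. There is $G\in\GG$ with $G=\zeta$ $P_0$--a.s.
\end{lem}

\begin{proof}
Let $\eta\ge0$ be $P_0$--integrable and $\delta>0$. By (F4), $\eta+\delta=m\,\mathcal E(\int\beta\,dB)_T$ $P_0$--a.s., where $m=E^{P_0}\eta+\delta$ and $\int_0^T|\beta|^2dt<\infty$. Choose simple $\beta^k$ with $\int_0^T|\beta^k-\beta|^2dt\to0$ in $P_0$--probability. By (F3), $M^k=m\,\mathcal E(\int\beta^kdB)_T$ lies in $m+\GG$. It is positive, so $\|M^k\|=m$. By Scheff\'e's lemma, $M^k\to\eta+\delta$ in $L^1(P_0)$.

Apply this to positive and negative parts, with $\delta$ small. For every $\eta\in L^1(P_0)$ we find $M\in\RR+\GG$ with
$$\|M\|\le2E^{P_0}|\eta|,\qquad E^{P_0}|\eta-M|\le\tfrac12E^{P_0}|\eta|\,.$$
Start with $\zeta$ and repeat with the remainders. The resulting series converges in the closed subspace $\RR+\GG$ of $L^1_G$, and its sum equals $\zeta$ $P_0$--a.s. Its constant part is $E^{P_0}\zeta=0$.
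\end{proof}

We now construct the bets that concentrate wealth near a given state. For $s<t\le T$, a target $y\in\RR^\ell$ and an intensity $\kappa\ge1$, put
$$\beta_r=-\kappa\sigma_r^\top(Y_r-y)1_{(s,t]}(r),\qquad L_r=\mathcal E\Big(\int\beta\,dB\Big)_r,\qquad L=L_t\,.$$

\begin{lem}\label{lem:steer}
There are $C,\nu>0$, depending only on $Y$ and $\Gamma$, such that the following holds for every $P\in\PP$.
\begin{enumerate}
\item $\log L_r\le\frac\kappa2|Y_s-y|^2+C\kappa(r-s)$ for $s\le r\le t$, and $E^P[L|\cF_s]=1$.
\item If $\alpha\in L^1_G(\cF_s)$, then $\alpha L\in L^1_G(\cF_t)$ and $\alpha(L-1)\in\GG$.
\item $E^P\big[L|Y_t-y|^{2q}\,\big|\,\cF_s\big]\le e^{-\nu\kappa(t-s)}|Y_s-y|^{2q}+C\kappa^{-q}$ for $q=1,2$.
\end{enumerate}
In particular, $Y_T$ has full support under every prior.
\end{lem}

\begin{proof}
Write $Z=Y-y$ and $dZ=\mu\,dr+\sigma\,dB$. The processes $\mu$ and $\Sigma=\sigma a\sigma^\top$ are bounded, and $\Sigma\ge\nu\,\mathrm{Id}$ for some $\nu>0$.

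1. It\^o's formula for $|Z|^2$ gives
$$\log L_r=\frac\kappa2\big(|Z_s|^2-|Z_r|^2\big)+\int_s^r\Big(\kappa Z\cdot\mu+\frac\kappa2\tr\Sigma-\frac{\kappa^2}2Z^\top\Sigma Z\Big)du\,.$$
The integrand is at most $|\mu|^2/(2\nu)+\frac\kappa2\tr\Sigma\le C\kappa$. The local martingale $(L_r)$ is therefore bounded on each event $\{|Y_s|\le n\}$, which gives $E^P[L|\cF_s]=1$.

2. Suppose first that $\alpha$ is bounded and vanishes on $\{|Y_s|>n\}$. On $(s,t]$ we then have $\alpha L_r=\alpha\exp(\log L_r\wedge C_n)$ for a constant $C_n$. By (F3), the process $\alpha L_r\beta_r$ lies in $M^2_G$, and its integral is $\alpha(L-1)$. This proves the claim for such $\alpha$. They are dense in $L^1_G(\cF_s)$, and $\|\alpha L\|=\|\alpha\|$ for all $\alpha$ by the first part. The general case follows.

3. Under $Q=L\cdot P$, the drift of $Z$ on $(s,t]$ is $\mu-\kappa\Sigma Z$. As $2Z\cdot\mu\le\kappa\nu|Z|^2+C$, the drift of $|Z|^{2q}$ is at most
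$$-q\kappa\nu|Z|^{2q}+C|Z|^{2q-2}\le-\kappa\nu|Z|^{2q}+C\kappa^{1-q}\,.$$
Hence $e^{\kappa\nu(r-s)}|Z_r|^{2q}-C\kappa^{1-q}\int_s^re^{\kappa\nu(u-s)}du$ is a local $Q$--supermartingale that is bounded from below. Fatou's lemma gives the estimate.

For the last claim, take $s=0$, $t=T$ and $\kappa$ large. Then $Y_T$ lies in a given ball around $y$ with positive probability under $Q$, and thus under $P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:span}]
Let $V$ be the orthogonal complement of $\{\lambda:\lambda\cdot z=0\text{ q.s.}\}$, so that $z\in V$ q.s. We may assume $V\ne\{0\}$. Let $\mathcal N$ be the space of $V$--valued $\xi\in(L^1_G)^I$ that vanish $P_0$--a.s. We think of its elements as hedging errors.

\emph{1. Regions that reduce an error.} Let $|z|\le K$ q.s. Apply two--sidedness to $-\lambda$ for each unit vector $\lambda\in V$. By compactness, we find $\epsilon\in(0,K]$, a finite open cover $(S_j)$ of the unit sphere of $V$, and open balls $O_j$ with centers $y_j$, such that q.s.
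$$\lambda\cdot z\le-\epsilon\quad\text{for all }\lambda\in S_j\text{ on }\{Y_T\in O_j\}\,.$$
Take a Lipschitz partition of unity $(\chi_j)$ subordinate to the cover. Extend it by $\chi_j(x)=\chi_j(x/|x|)$ and $\chi_j(0)=0$. The maps $x\mapsto\chi_j(x)x$ and $x\mapsto\chi_j(x)|x|$ are Lipschitz on $V$. Put $\tau=\epsilon/K^2$ and $\varrho=(1-\epsilon^2/K^2)^{1/2}<1$. Expanding the square shows that, whenever $\chi_j(x)>0$,
\begin{equation}\label{eq:contract}
\big|x+\tau|x|z\big|\le\varrho|x|+2|x|1_{\{Y_T\notin O_j\}}\,.
\end{equation}

\emph{2. Errors are almost known before $T$.} Let $\xi\in\mathcal N$ and $\delta>0$. We claim that there are $s<T$ and $\eta\in\mathcal N\cap L^1_G(\cF_s)^I$ with $\|\xi-\eta\|\le\delta$. By taking positive and negative parts of coordinates in a basis of $V$, it is enough to treat a scalar $\xi\ge0$ that vanishes $P_0$--a.s. Put $\eta=-\EE_s[-\xi]$. By (F2), $0\le\eta\le E^{P_0}[\xi|\cF_s]=0$ $P_0$--a.s., and $\|\xi-\eta\|$ is at most twice the distance from $\xi$ to $L^1_G(\cF_s)$. By the density statement in (F1), this distance tends to zero as $s\uparrow T$.

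\emph{3. One correction.} Let $L^j$ be the bet on $(s,T]$ with target $y_j$ and intensity $\kappa$. Define
$$\phi=\tau|\eta|\sum_j\chi_j(\eta)L^j,\qquad\eta'=\sum_j\chi_j(\eta)L^j\big(\eta+\tau|\eta|z\big)\,.$$
By Lemma \ref{lem:steer}, $\phi\in L^1_G$ is nonnegative, vanishes $P_0$--a.s., and has norm $\tau\|\eta\|$. Moreover $\eta'\in\mathcal N$, and
$$\eta+\phi z-\eta'=-\sum_j\chi_j(\eta)\eta\,(L^j-1)\in\GG^I\,.$$
By Lemma \ref{lem:steer}.3 and Chebyshev's inequality, $E^P[L^j1_{\{Y_T\notin O_j\}}|\cF_s]$ tends to zero as $\kappa\to\infty$, uniformly in $P$ and uniformly on $\{|Y_s|\le n\}$. It is always at most one. So \eqref{eq:contract} yields
$$\limsup_{\kappa\to\infty}\|\eta'\|\le\varrho\|\eta\|+2\,\EE\big[|\eta|1_{\{|Y_s|>n\}}\big]\,.$$
The last term vanishes as $n\to\infty$, by the uniform integrability in (F1). We can thus choose $\kappa$ with $\|\eta'\|\le\varrho\|\eta\|+\delta$. Put $\xi'=\xi-\eta+\eta'$, so that $\|\xi'\|\le\varrho\|\xi\|+3\delta$. If $\xi\neq0$ and $\delta$ is small, we obtain
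\begin{equation}\label{eq:step}
\xi'\in\mathcal N,\quad\xi+\phi z-\xi'\in\GG^I,\quad\|\xi'\|\le\tfrac{1+\varrho}2\|\xi\|,\quad\|\phi\|\le2\tau\|\xi\|\,.
\end{equation}
For $\xi=0$, this holds with $\phi=0$ and $\xi'=0$.

\emph{4. Iteration.} Apply Lemma \ref{lem:pure} to the coordinates of $\pi z$ in a basis of $V$. This gives a $V$--valued $G\in\GG^I$ with $\xi_0=\pi z-G\in\mathcal N$. Obtain $(\phi_k,\xi_{k+1})$ from $\xi_k$ by \eqref{eq:step}. Then
$$\Big(\pi+\sum_{l<k}\phi_l\Big)z-\xi_k\in\GG^I\qquad\text{for all }k\,.$$
The norms of $\xi_k$ and $\phi_k$ decay geometrically. Hence $\psi=\pi+\sum_l\phi_l$ belongs to $L^1_G$, with $\psi\ge\pi$ q.s. and $\psi=\pi$ $P_0$--a.s. As $z$ is bounded and $\GG$ is closed, $\psi z\in\GG^I$.
\end{proof}

\section{Entropy}

Throughout, $h_k=T2^{-k}$ and $t_k=T-h_k$ for $k\ge0$. Since $H(\psi,\cdot)$ is increasing, it suffices to compare $H(\psi,\exp(2^n))$ with $n$.

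\begin{proof}[Proof of Theorem \ref{thm:tails}.1]
In either kind of equilibrium, the numbers $E^P[\psi z^i]$ are nonpositive and sum to zero. Hence
\begin{equation}\label{eq:free}
E^P[\psi g(B_T)]=0\qquad\text{for all }P\in\PP\,.
\end{equation}

\emph{1. A test function.} The $d+2$ vectors in the definition of curvature remain independent on a neighborhood of the given point. Multiplying a dual basis vector by a cutoff function, we get a continuous $\lambda:\RR^d\to\RR^I$ with compact support such that
$$\lambda\cdot g=0,\qquad\lambda\cdot\partial_lg=0\ \text{ for all }l,\qquad w:=\lambda\cdot\cD g\ge0,\quad w\not\equiv0\,.$$
Let $F(x,y)=\lambda(x)\cdot g(x+y)$ and $A=\sum_i\lambda_iD^2g^i$. By Taylor's formula, uniformly in $x$,
\begin{equation}\label{eq:taylor}
|F(x,y)|\le C(|y|^2\wedge1),\qquad F(x,y)=\tfrac12y^\top A(x)y+o(|y|^2)\,.
\end{equation}

\emph{2. A prior.} Take independent fair signs $\varepsilon_k$ and an independent Brownian motion. Let $\bar P\in\PP$ be the law of the martingale driven by this Brownian motion with $a_t=a_{\varepsilon_k}$ on $(t_k,t_{k+1}]$. We write $E$ for its expectation. The signs can be read off $\langle B\rangle$, so we regard them as functions on $\Omega$. With independent standard normal vectors $\zeta_l$, which are independent of the signs,
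$$Z_k:=\frac{B_T-B_{t_k}}{\sqrt{h_k}}=\sum_{l\ge k}2^{-(l-k+1)/2}a_{\varepsilon_l}^{1/2}\zeta_l\,.$$
The pair $(\varepsilon_k,Z_k)$ is independent of $\cF_{t_k}$, its law does not depend on $k$, and $E[\varepsilon_kZ_kZ_k^\top]=\frac14(a_+-a_-)$.

Let $\alpha$ be $\cF_{t_k}$--measurable with $|\alpha|\le1$. Then $(1+\alpha\varepsilon_k)\cdot\bar P$ is again a prior, since only the conditional law of the $k$th sign has changed. By \eqref{eq:free}, $E[\alpha\varepsilon_k\psi g(B_T)]=0$. Consequently, the variables
$$R_k=\varepsilon_kF(B_{t_k},\sqrt{h_k}Z_k)/h_k$$
satisfy
\begin{equation}\label{eq:orth}
E[\psi R_k]=0,\qquad|R_k|\le C_1\big(|Z_k|^2\wedge2^k\big)\,.
\end{equation}

\emph{3. The tail of $\psi$ must offset every toss.} By \eqref{eq:taylor} and dominated convergence, $E[R_k|\cF_{t_k}]=\frac18w(B_{t_k})+o(1)$ uniformly. It follows that
$$E[\eta R_k]\to\tfrac18E[\eta\,w(B_T)]$$
for every bounded $\eta$ that is $\cF_s$--measurable for some $s<T$. Such $\eta$ are dense in $L^2(\bar P)$, and $(R_k)$ is bounded in $L^2(\bar P)$. So the limit holds for all bounded $\eta$.

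Let $b=\frac18E[(\psi\wedge1)w(B_T)]$, which is positive. For $K\ge1$, put $\phi=(\psi-K)^+$. Taking $\eta=\psi\wedge K$ and using \eqref{eq:orth}, we find $\lim_kE[\phi R_k]\le-b$. With $S_n=\sum_{k=1}^n(|Z_k|^2\wedge2^k)$, this gives
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\tfrac1nE[\phi S_n]\ge b/C_1\qquad\text{for every }K\ge1\,.
\end{equation}

\emph{4. The entropy needed.} By the Cauchy--Schwarz inequality, $|Z_k|^2\le C\sum_{l\ge k}2^{-(l-k)/2}|\zeta_l|^2$. Hence $S_n\le\sum_lv_l|\zeta_l|^2$ with weights $0\le v_l\le C$ and $\sum_lv_l\le Cn$. We have $Ee^{u|\zeta_l|^2}\le e^{2du}$ for $0\le u\le\frac14$. So there are $\delta\in(0,\frac12]$ and $C_2$, independent of $n$ and $K$, such that $J_n=\delta S_n-C_2n$ satisfies $Ee^{J_n}\le1$. Also $J_n\le2^n$, because $S_n\le2^{n+1}$. We claim that
$$\phi J_n\le\psi\,(\log^+\psi\wedge2^n)+e^{J_n}\,.$$
If $\log\psi\ge2^n$, this follows from $J_n\le2^n$. Otherwise it follows from Young's inequality $xy\le x\log^+x+e^y$ for $x\ge0$. Taking expectations,
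$$H(\psi,\exp(2^n))\ge\delta E[\phi S_n]-C_2nE\phi-1\,.$$
Choose $K$ so large that $C_2E\phi<\delta b/C_1$. The assertion now follows from \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tails}.2]
We correct the hedging error once in each interval $(t_k,t_{k+1}]$.

\emph{1. Construction.} Let $V$ be the span of the values of $g$. By the proof of Lemma \ref{lem:markov}, these values lie in no half--space of $V$, so they generate $V$ as a convex cone. Write the elements of a basis of $V$ and their negatives as nonnegative combinations of values of $g$. This gives finitely many points $y_j$ and Lipschitz maps $\alpha_j:V\to\RR_+$ with
$$\alpha_j(0)=0,\qquad x=\sum_j\alpha_j(x)g(y_j)\quad\text{for all }x\in V\,.$$
Let $v(t,x)=E^{P_0}[(pg)(x+B_{T-t})]$, so that $v(0,0)=0$. Put
$$A_t=v(t,B_t)-\int_0^tDv\,dB,\qquad A'_t=g(B_t)-\int_0^tDg\,dB\,.$$
By It\^o's formula, $dA=\frac12\tr((a_t-a_0)D^2v)\,dt$ and $dA'=\frac12\tr(a_tD^2g)\,dt$, where $a_0$ is the volatility of $P_0$. Their increments $\Delta_kA$ and $\Delta_kA'$ over $(t_k,t_{k+1}]$ are thus $V$--valued and bounded by $C2^{-k}$, and $\Delta_kA=0$ $P_0$--a.s.

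Let $L^j_k$ be the bet on $(t_k,t_{k+1}]$ with target $y_j$ and intensity $K2^k$, where $K\ge1$ is chosen below. Starting from $N_0=0$ and $R_0=0$, define
\begin{align*}
\phi_k&=\sum_j\alpha_j(R_k)L^j_k,\qquad N_{k+1}=N_k+\phi_k,\\
R_{k+1}&=\sum_j\alpha_j(R_k)L^j_k\big(g(y_j)-g(B_{t_{k+1}})\big)-\Delta_kA-N_k\Delta_kA'\,.
\end{align*}
By induction, $N_k\ge0$ and $R_k\in V$ have components in $L^1_G(\cF_{t_k})$ and vanish $P_0$--a.s. Put $X_k=v(t_k,B_{t_k})+N_kg(B_{t_k})+R_k$. Then $X_0=0$ and
$$X_{k+1}-X_k=\int_{t_k}^{t_{k+1}}Dv\,dB+N_k\int_{t_k}^{t_{k+1}}Dg\,dB+\sum_j\alpha_j(R_k)(L^j_k-1)g(y_j)\,.$$
All three terms lie in $\GG^I$. For the second one, approximate $N_k$ by $N_k\wedge n$; for the third, use Lemma \ref{lem:steer}.2. Hence $X_k\in\GG^I$.

\emph{2. Decay of the errors.} Introduce the weights
$$W_k=1+|B_{t_k}|^2,\qquad\Lambda_k=\sum_{l\le k}2^{l-k}W_l\ge W_k,\qquad\Theta_k=\Lambda_kW_k\,.$$
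Fix $j$ and write $Z=B_{t_{k+1}}-y_j$. Then $\Theta_{k+1}\le C(\Lambda_k+|Z|^2)(1+|Z|^2)$, and so
$$|g(y_j)-g(B_{t_{k+1}})|\,\Theta_{k+1}\le C\big(\Lambda_k(|Z|+|Z|^2)+|Z|^4\big)\,.$$
The intensity times the length of the interval is $KT/2$. Lemma \ref{lem:steer}.3 thus gives $E^P[L^j_k|Z|^{2q}|\cF_{t_k}]\le\delta W_k^q$ for $q=1,2$, where $\delta\to0$ as $K\to\infty$, uniformly in $k$. For $\delta\le1$ we obtain, with $C$ independent of $K$,
\begin{align*}
E^P\big[L^j_k\,|g(y_j)-g(B_{t_{k+1}})|\,\Theta_{k+1}\,\big|\,\cF_{t_k}\big]&\le C\sqrt\delta\,\Theta_k,\\
E^P\big[L^j_k\,\Theta_{k+1}\,\big|\,\cF_{t_k}\big]&\le C\,\Theta_k\,.
\end{align*}
For $l\le k$ we have $\Theta_k\le(\Lambda_l+2W^*)W^*$, where $W^*=\sup_{t\ge t_l}(1+|B_t|^2)$. The Burkholder--Davis--Gundy inequality therefore yields $E^P[\Theta_k|\cF_{t_l}]\le C\Theta_l$.

Put $r_k=\EE[|R_k|\Theta_k]$. The last two estimates give $\EE\Theta_{k+1}\le C$ and $\EE[\phi_l\Theta_{k+1}]\le Cr_l$ for $l<k$. We now fix $K$ so large that the definition of $R_{k+1}$ implies
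$$r_{k+1}\le\tfrac14r_k+C2^{-k}s_k,\qquad\text{where }s_k=1+\sum_{l\le k}r_l\,.$$
Then $s_{k+1}+r_{k+1}\le(1+2C2^{-k})(s_k+r_k)$, so $(s_k)$ is bounded. The recursion now gives $r_k\le C2^{-k}$. Hence
\begin{equation}\label{eq:decay}
\|R_k\|+\EE[\phi_k\Lambda_k]\le C2^{-k}\,.
\end{equation}
Let $\pi=p(B_T)$ and $\psi=\pi+\sum_k\phi_k\in L^1_G$. By \eqref{eq:decay} and the uniform integrability of $\psi$, we have $X_k\to\psi g(B_T)$ in norm. So $\psi z\in\GG^I$, $\psi\ge\pi$, and $\psi=\pi$ $P_0$--a.s. This is all that the proof of Theorem \ref{thm:main} requires.

\emph{3. The tail.} By construction,
$$1+|R_{k+1}|+N_{k+1}\le C\big(1+\max_jL^j_k\big)\big(1+|R_k|+N_k\big),$$
and Lemma \ref{lem:steer}.1 gives $\log L^j_k\le C2^kW_k$. As $\pi$ is bounded, it follows that
\begin{equation}\label{eq:path}
\log(1+\pi+N_{k+1})\le C\sum_{l\le k}2^lW_l=C2^k\Lambda_k\,.
\end{equation}
The function $\Phi(u)=u\,(\log(1+u)\wedge2^n)$ has slope at most $1+(\log(1+u)\wedge2^n)$ on $[0,u]$. Therefore
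$$\Phi(\psi)\le\Phi(\pi)+\sum_k\phi_k\Big(1+\big(\log(1+\pi+N_{k+1})\wedge2^n\big)\Big)\,.$$
By \eqref{eq:decay} and \eqref{eq:path}, for $n\ge1$,
$$H(\psi,\exp(2^n))\le\EE\Phi(\psi)\le C+C\sum_k\min(1,2^{n-k})\le Cn\,.$$
Finally, this bound gives $\EE[\psi1_{\{\log\psi>2^n\}}]\le Cn2^{-n}$. Summing with weights $2^{(n+1)\gamma}$ shows that $\EE[\psi(\log^+\psi)^\gamma]<\infty$ for $\gamma<1$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item \textsc{Anderson, R. M., and W. R. Zame} (2001): ``Genericity with Infinitely Many Parameters,'' \emph{Advances in Theoretical Economics}, 1.
\item \textsc{Balasko, Y., and D. Cass} (1989): ``The Structure of Financial Equilibrium with Exogenous Yields: The Case of Incomplete Markets,'' \emph{Econometrica}, 57, 135--162.
\item \textsc{Beissner, P.} (2013): ``Radner Equilibria under Ambiguous Volatility,'' Working Paper 493, Center for Mathematical Economics, Bielefeld University.
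\item \textsc{Beissner, P., and F. Riedel} (2016): ``Knight--Walras Equilibria,'' arXiv:1605.04385.
\item \textsc{Beissner, P., and F. Riedel} (2018): ``Non-Implementability of Arrow--Debreu Equilibria by Continuous Trading under Volatility Uncertainty,'' \emph{Finance and Stochastics}, 22, 603--620. Earlier version: arXiv:1409.6940.
\item \textsc{Beissner, P., and F. Riedel} (2019): ``Equilibria under Knightian Price Uncertainty,'' \emph{Econometrica}, 87, 37--64.
\item \textsc{Bick, A.} (1995): ``Quadratic-Variation-Based Dynamic Strategies,'' \emph{Management Science}, 41, 722--732.
\item \textsc{Denis, L., M. Hu, and S. Peng} (2011): ``Function Spaces and Capacity Related to a Sublinear Expectation: Application to $G$-Brownian Motion Paths,'' \emph{Potential Analysis}, 34, 139--161.
\item \textsc{Dolinsky, Y., M. Nutz, and H. M. Soner} (2012): ``Weak Approximation of $G$-Expectations,'' \emph{Stochastic Processes and their Applications}, 122, 664--675.
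\item \textsc{Duffie, D., and C.-F. Huang} (1985): ``Implementing Arrow--Debreu Equilibria by Continuous Trading of Few Long-Lived Securities,'' \emph{Econometrica}, 53, 1337--1356.
\item \textsc{El Karoui, N., M. Jeanblanc-Picqu\'e, and S. E. Shreve} (1998): ``Robustness of the Black and Scholes Formula,'' \emph{Mathematical Finance}, 8, 93--126.
\item \textsc{Epstein, L. G., and S. Ji} (2013): ``Ambiguous Volatility and Asset Pricing in Continuous Time,'' \emph{Review of Financial Studies}, 26, 1740--1786.
\item \textsc{Geanakoplos, J., and A. Mas-Colell} (1989): ``Real Indeterminacy with Financial Assets,'' \emph{Journal of Economic Theory}, 47, 22--38.
\item \textsc{Guasoni, P., M. R\'asonyi, and W. Schachermayer} (2008): ``Consistent Price Systems and Face-Lifting Pricing under Transaction Costs,'' \emph{Annals of Applied Probability}, 18, 491--520.
\item \textsc{Magill, M., and M. Quinzii} (1992): ``Real Effects of Money in General Equilibrium,'' \emph{Journal of Mathematical Economics}, 21, 301--342.
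\item \textsc{Peng, S.} (2019): \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer.
\item \textsc{Revuz, D., and M. Yor} (1999): \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.
\item \textsc{Soner, H. M., N. Touzi, and J. Zhang} (2011): ``Martingale Representation Theorem for the $G$-Expectation,'' \emph{Stochastic Processes and their Applications}, 121, 265--287.
\end{list}

\end{document}
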